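# Cloning Lipschitz Experts with Lipschitz Logits: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A categorical policy can be certified against observation attacks by bounding the Lipschitz constant $K$ of its logits, because the softmax policy is then Lipschitz in total variation. We study the converse question: how accurately can such a policy clone an expert that is $L$-Lipschitz in total variation? With $m$ actions and $n$ state coordinates, standard smoothing gives error $O(\min\{m,n\}L/K)$. We show that for Euclidean states the worst-case error has order
$$\min\Big\{1,\ \frac LK\min\big\{n,\sqrt{n\log(1+m/n)}\big\}\Big\}$$
for all values of the parameters. In particular, it is $O(\sqrt m\,L/K)$ in every dimension. For $\ell_\infty$ states, the factor multiplying $L/K$ becomes Spencer's discrepancy function, which is symmetric in $m$ and $n$. This is sharp outside a window $m=n^{1\pm o(1)}$, where our bounds differ by $O(\sqrt{\log n})$. The upper bounds come from linear programming duality and Markov type.

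## 1 Introduction

Behavior Cloning (BC) fits a policy to the decisions of an expert. When the observations can be attacked, as in the State Adversarial Markov Decision Process (SA-MDP) of Zhang et al. (2020), one also wants to bound the return that the clone can lose. Wu et al. (2025) obtain such a certificate by limiting the Lipschitz constant of the policy network. For discrete actions, their Theorem 3 shows that Lipschitz logits give a policy that is Lipschitz in Total Variation (TV). They point out that the constraint causes an interpolation error, which must be added to the certificate, and they leave its size open.

Part of this error is independent of the network. Lipschitz logits limit the *relative* change of every action probability, whereas the certificate only needs to limit the *total absolute* change. An expert may therefore have an excellent certificate and still be far from every softmax policy with a comparable one. We determine how far.

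Both Lipschitz conditions appear in Dwork et al. (2012). The relative one is metric differential privacy (Chatzikokolakis et al. 2013), and the privacy literature offers two general ways to enforce it. Mixing with the uniform distribution costs $O(mL/K)$, and smoothing the state with the noise of Hardt and Talwar (2010) costs $O(nL/K)$. These are the best general bounds that we know. The closest earlier result, due to Raskhodnikova et al. (2021), shows that linear dependence on $m$ is necessary for private sampling, where the input geometry is $\ell_1$. Other conversions address different situations. Lin et al. (2025) require a very small additive privacy slack, Fitzsimons (2026) and Zou (2026) treat query release, and Epasto et al. (2020) approximate the maximum function.

**Technical Contributions** We show that the linear bounds can be improved almost quadratically for $\ell_2$ and $\ell_\infty$, the two attack norms used by Wu et al. (2025). We first prove an $O(\sqrt m\,L/K)$ bound on every state space of Markov type 2. We then show that adding noise to the state replaces $m$ in this bound by a much smaller number. Next, we prove lower bounds, which match for every fixed $p\in[2,\infty)$ and, outside the window above, for $p=\infty$. Finally, we derive the optimal balance between interpolation error and robustness certificate.

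## 2 Preliminaries

**Notation** The letters $c,C$ denote positive universal constants that may change between occurrences. Logarithms are natural, $\wedge$ and $\vee$ denote minimum and maximum, and $\mathrm D_{TV}(P,Q)=\frac12\|P-Q\|_1$. We write
$$\Psi(k,N)=\min\big\{k,\sqrt{k\log(1+N/k)}\big\}.$$

**Lipschitz Experts and Logits** The state space $\mathcal S$ is a bounded subset of $(\mathbb R^n,\|\cdot\|_p)$, and there are $m\ge2$ actions. An expert $\pi_E$ is *$L$-Lipschitz* if
$$\mathrm D_{TV}(\pi_E(s),\pi_E(s'))\le L\|s-s'\|_p\qquad(s,s'\in\mathcal S).$$
For logits $f:\mathbb R^n\to\mathbb R^m$, let $\mathrm{Lip}(f)$ be the Lipschitz constant from $\ell_p$ to $\ell_\infty$, and let $\pi_f=\mathrm{softmax}\circ f$. A network with 1-Lipschitz activations has $\mathrm{Lip}(f)\le\prod_i\|W_i\|_\infty$. This product is the quantity regulated by Wu et al. (2025).

**Definition 1.** The *interpolation error* of $f$ is $\mathrm{err}(f)=\sup_{s\in\mathcal S}\mathrm D_{TV}(\pi_E(s),\pi_f(s))$. For $L,K>0$, its worst case is
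$$\mathrm{Err}_p=\sup_{\mathcal S,\ \pi_E\ L\text{-Lipschitz}}\ \ \inf_{\mathrm{Lip}(f)\le K}\mathrm{err}(f).$$

**SA-MDP** Rewards lie in $[0,R_{\max}]$, the discount is $\gamma$, and $\alpha=R_{\max}/(1-\gamma)^2$. An adversary $\mu$ moves each observation by at most $\epsilon$. The derivative of softmax at a distribution $P$ in direction $v$ has $\ell_1$ norm $\sum_aP_a|v_a-\mathbb E_Pv|\le\|v\|_\infty$. This gives the standard fact that $\pi_f$ is $\frac12\mathrm{Lip}(f)$-Lipschitz in TV. The Performance Difference Lemma (Kakade and Langford 2002) then yields
$$V^{\pi_E}(s)-V^{\pi_f\circ\mu}(s)\le\Gamma(f):=\alpha\big(\mathrm{err}(f)+\tfrac12\mathrm{Lip}(f)\,\epsilon\big).$$
We call $\Gamma(f)$ the *certified loss*.

**Markov Type** The following notion is due to Ball (1992).

**Definition 2.** A metric space has *Markov type 2 with constant $M$* if every stationary reversible Markov chain $(X_t)$ on a finite subset satisfies
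$$\mathbb E\,d(X_t,X_0)^2\le M^2t\ \mathbb E\,d(X_1,X_0)^2\qquad(t\in\mathbb N).$$

Euclidean spaces have $M=1$ (Ball 1992). For $2\le p<\infty$, the space $\ell_p^n$ has $M\le4\sqrt{p-1}$ (Naor et al. 2006). Comparing with $p=2+\log n$ gives $M\le C\sqrt{\log(en)}$ for $\ell_\infty^n$.

## 3 Behavior Cloning with Lipschitz Logits

### 3.1 The Interpolation Error

We start with the main result. Proofs of the three theorems are in Appendix A.

**Theorem 1 (Square-Root Law).** *Let $n\ge1$, $m\ge2$ and $L,K>0$. For $2\le p<\infty$,*
$$c\min\Big\{1,\ \Psi(n,m)\frac LK\Big\}\le\mathrm{Err}_p\le\min\Big\{1,\ C\sqrt p\,\Psi(n,m)\frac LK\Big\}.$$
*For $p=\infty$,*
$$c\min\Big\{1,\ \Psi(m\wedge n,\,m\vee n)\frac LK\Big\}\le\mathrm{Err}_\infty\le\min\Big\{1,\ m\frac LK,\ C\,\Psi\big(n,\,m\log(en)\big)\frac LK\Big\}.$$

**Remark 1.** Fix $\vartheta\in(0,1)$. The two bounds for $p=\infty$ agree, up to a factor depending on $\vartheta$, whenever
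$$m\le n^{1-\vartheta}\qquad\text{or}\qquad m\ge n\log^{\vartheta}(en).\tag{1}$$
Indeed, $\log(1+n/m)\ge c\vartheta\log(en)$ in the first case, and $1+m\log(en)/n\le(1+m/n)^{1+1/\vartheta}$ in the second. Outside (1), the bounds differ by $O(\sqrt{\log n})$, and by $O(\sqrt{\log\log n})$ if $m\ge n$. For $N\ge k$, the function $\Psi(k,N)$ is Spencer's (1985) bound on the discrepancy of $N$ sets on $k$ points. It also occurs in Hardt and Talwar (2010), for linear queries.

**Remark 2.** The lower bounds hold for every architecture. They also hold for the mean TV error under the uniform distribution on the hard state space, which is the BC objective. The sup-error lower bound with factor $\Psi(n,m)$ remains true when $\mathcal S$ must be a cube. The norm matters, since $\mathrm{Err}_1$ has order $\min\{1,(m\wedge n)L/K\}$. These statements are proved in Appendix A.5.

### 3.2 Constructing the Logits

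The first upper bound uses no linear structure, and Definition 1 extends to this setting unchanged.

**Theorem 2 (Dimension-Free Cloning).** *Let $\mathcal S$ be a totally bounded metric space of Markov type 2 with constant $M$. Every $L$-Lipschitz expert with $m$ actions satisfies*
$$\inf_{\mathrm{Lip}(f)\le K}\mathrm{err}(f)\le8M\sqrt m\,\frac LK.$$

**Remark 3.** The square root arises as follows. By duality, an obstruction to cloning consists of one flow between states for each action. Bounding the flows separately gives the factor $m$. We instead merge them into one reversible random walk. Each action contributes $O(K^{-2})$ to its mean squared displacement, so the walk travels only $O(\sqrt m/K)$.

When $m$ is large, we first add noise. A *noise* is a random vector $Z$ with density $e^{-U}$, where $U:\mathbb R^n\to\mathbb R$ is convex. Let $U'(z;u)$ denote the right directional derivative, and put
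$$\mathcal B_u=\{z:U'(z+3u;u)>\tfrac12\},\qquad\eta=\sup_{\|u\|_p=1}\Pr(Z\in\mathcal B_u).$$

**Theorem 3 (Cloning after Smoothing).** *Let $1\le p\le\infty$, and let $\ell_p^n$ have Markov type 2 with constant $M$. For every noise $Z$,*
$$\mathrm{Err}_p\le\big(14\,\mathbb E\|Z\|_p+10M\sqrt{m\eta}\big)\frac LK.$$

**Remark 4.** On a finite state space, the logits come from the linear program (3) below. For $p=\infty$, they extend to $\mathbb R^n$ by $f_a(s)=\min_j\{f_a(s_j)+K\|s-s_j\|_\infty\}$. This is a minimum of maxima of functions $\pm Ks_i+b$. A network with the MaxMin activation of Anil et al. (2019) therefore computes it exactly with $\prod_i\|W_i\|_\infty\le K$. ReLU networks under the same constraint can have a further error (Huster et al. 2018). For $p=2$, each logit can be approximated by spectrally constrained ReLU networks (Goujon 2026).

### 3.3 The Best Certified Loss

Put $\Lambda=\Psi(n,m)$ for $p=2$, and $\Lambda=\Psi(m\wedge n,m\vee n)$ for $p=\infty$.

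**Corollary 1.** *Let $p=2$, or let $p=\infty$ and assume (1). Up to constants, which depend only on $\vartheta$ in the second case,*
$$\sup_{\mathcal S,\ \pi_E\ L\text{-Lipschitz}}\ \inf_f\ \Gamma(f)\ \asymp\ \alpha\min\big\{1,\sqrt{\Lambda L\epsilon}\big\}.$$

*Proof.* Let $K=\sqrt{\Lambda L/\epsilon}$. For the upper bound, use either constant logits or Theorem 1 with this $K$. For the lower bound, take a hard expert for this $K$. Any $f$ has either $\mathrm{Lip}(f)\epsilon>\sqrt{\Lambda L\epsilon}$ or $\mathrm{err}(f)\ge c\min\{1,\sqrt{\Lambda L\epsilon}\}$. ∎

**Remark 5.** The expert's own certificate is $\alpha L\epsilon$. For Euclidean states with $m\le n$, certifying a clone through its logits raises this to $\alpha\min\{1,m^{1/4}\sqrt{L\epsilon}\}$ in the worst case. The corollary concerns the certificate, and the realized loss may be smaller.

## 4 Discussion

Cloning every $L$-Lipschitz expert to a small error $\delta$ requires a logit budget of order $\Lambda L/\delta$, and this budget suffices in the cases of Corollary 1. The cost comes from the softmax output layer, so no improvement of the hidden layers can remove it. It is, however, only about the square root of what standard smoothing suggests. We have not determined the exact order for $\ell_\infty$ outside (1), and we conjecture that the lower bound of Theorem 1 is correct there. Our results assume that the expert's action probabilities are known. Estimating them from demonstrations adds a separate statistical error.

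## A Technical Proofs

### A.1 Preliminary

For the upper bounds, we rescale distances so that $K=1$. Thus $L$ stands for $L/K$ until the end of Appendix A.4. We may also assume that $\mathcal S$ is finite. Indeed, logits on a finite $t$-net extend coordinatewise with the same Lipschitz constant, and the error increases by at most $(L+\frac12)t$.

Write $F_a(x)=\pi_E(a|x)$, so that $\|F(x)-F(y)\|_1\le2L\,d(x,y)$, and write $\langle h,g\rangle=\sum_xh(x)g(x)$. For $r>0$ and real $b,b'$, we have
$$b^2-e^rb'^2\le\frac{(b-b')^2}{1-e^{-r}},\qquad\frac{r^2}{1-e^{-r}}\le e^r-1.\tag{2}$$
The first inequality is Cauchy–Schwarz for $b=b'+(b-b')$. The second is $r^2\le2\cosh r-2$.

Let $\mathcal C$ be the cone of functions $g:\mathcal S\to[0,\infty)$ with $g(x)\le e^{d(x,y)}g(y)$ for all $x,y$. Consider the linear program
$$D=\min_{G\in\mathcal C^m}\ \max_x\|F(x)-G(x)\|_1.\tag{3}$$

Call $h=(h_1,\dots,h_m)$ *admissible* if there are a strictly positive probability vector $w$ on $\mathcal S$ and weights $j_a(x,y)\ge0$ such that, for every $a$, we have $|h_a|\le w$ and
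$$\langle h_a,g\rangle\le\sum_{x\ne y}j_a(x,y)\big(g(x)-e^{d(x,y)}g(y)\big)\quad\text{for all }g\ge0,\tag{4}$$
$$\sum_{x\ne y}j_a(x,y)\big(e^{d(x,y)}-1\big)\le1.\tag{5}$$

**Lemma 1.** $\displaystyle\inf_{\mathrm{Lip}(f)\le1}\mathrm{err}(f)\le D\le\sup_{h\text{ admissible}}\sum_a\langle h_a,F_a\rangle.$

*Proof.* Adding a small constant makes any $G\in\mathcal C^m$ positive and keeps it in $\mathcal C^m$. Then $f=\log G$ is 1-Lipschitz and $\pi_f=G/\|G\|_1$. At each state,
$$\|G-\pi_f\|_1=\big|\|G\|_1-1\big|\le\|G-F\|_1.$$
Hence $\mathrm D_{TV}(F,\pi_f)\le\|F-G\|_1$, which gives the first inequality.

By duality for the distance to a closed convex cone, $D$ is the supremum of $\sum_a\langle h_a,F_a\rangle$ over all $h$ with $\sum_x\max_a|h_a(x)|<1$ and $\langle h_a,g\rangle\le0$ for every $g\in\mathcal C$. The first condition provides $w$. Since $\mathcal C$ is polyhedral, Farkas' lemma turns the second into (4). Taking $g=1$ in (4) and using $\langle h_a,1\rangle\ge-1$ gives (5). ∎

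The next lemma smooths with the resolvent of a reversible chain, an idea from Ball's (1992) extension theorem. Here we apply the resolvent to square roots.

**Lemma 2.** *Let $\mathcal T$ be a finite metric space of Markov type 2 with constant $M$, and let $\nu$ be a strictly positive probability vector on it. Given weights $\kappa(x,y)\ge0$, put*
$$\mathcal E(\psi)=\sum_{x,y}\kappa(x,y)(\psi(x)-\psi(y))^2,\qquad\sigma^2=\sum_{x,y}\kappa(x,y)\,d(x,y)^2.$$
*There are random points $X,X'$, each with law $\nu$, such that $\mathbb E\,d(X,X')\le\sqrt2M\sigma$ and the following holds. If $|h|\le\nu$ and $\langle h,\psi^2\rangle\le\mathcal E(\psi)$ for all $\psi$, then*
$$\langle h,g\rangle\le\tfrac52\,\mathbb E|g(X)-g(X')|\quad\text{for all }g\ge0.$$

*Proof.* Define
$$H\psi(x)=\frac1{\nu(x)}\sum_y\big(\kappa(x,y)+\kappa(y,x)\big)(\psi(x)-\psi(y)).$$
This operator is self-adjoint on $L^2(\nu)$, and $\langle\psi,H\psi\rangle_\nu=\mathcal E(\psi)\ge0$. For large $N$, the matrix $P=I-H/N$ is a $\nu$-reversible Markov kernel with mean squared step length $2\sigma^2/N$. The resolvent
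$$Q=(I+H)^{-1}=\frac1{N+1}\sum_{t\ge0}\Big(\frac N{N+1}\Big)^tP^t$$
runs this chain for an independent geometric number of steps with mean $N$. Let $X\sim\nu$ and $X'\sim Q(X,\cdot)$. Markov type gives $\mathbb E\,d(X,X')^2\le2M^2\sigma^2$.

Now let $\phi=\sqrt g$, $\psi=Q\phi$ and $\Delta=\mathbb E|g(X)-g(X')|$. Note that $(\phi(x)-\phi(y))^2\le|g(x)-g(y)|$. By the spectral theorem, $HQ^2\preceq HQ=I-Q$. Therefore
$$\mathcal E(\psi)\le\langle\phi,(I-Q)\phi\rangle_\nu=\tfrac12\mathbb E(\phi(X)-\phi(X'))^2\le\tfrac12\Delta.$$
The quantity $Qg(x)-\psi(x)^2$ is the variance of $\phi(X')$ given $X=x$. It is therefore nonnegative and at most $\mathbb E[(\phi(X')-\phi(x))^2\mid X=x]$. This gives
$$\|g-\psi^2\|_{L^1(\nu)}\le\|g-Qg\|_{L^1(\nu)}+\|Qg-\psi^2\|_{L^1(\nu)}\le2\Delta.$$
Finally, $\langle h,g\rangle\le\|g-\psi^2\|_{L^1(\nu)}+\mathcal E(\psi)\le\frac52\Delta$. ∎

The pair $(X,X')$ does not depend on $h$, so one pair serves all actions.

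### A.2 Dimension-Free Cloning

*Proof of Theorem 2.* Let $h$ be admissible. Apply Lemma 2 with $\nu=w$ and
$$\kappa(x,y)=\sum_a\frac{j_a(x,y)}{1-e^{-d(x,y)}}\qquad(x\ne y).$$
By (2) and (4), $\langle h_a,\psi^2\rangle\le\mathcal E(\psi)$ for every $a$ and $\psi$. By (2) and (5), $\sigma^2\le m$. Taking $g=F_a$ and summing over $a$ gives
$$\sum_a\langle h_a,F_a\rangle\le\tfrac52\mathbb E\|F(X)-F(X')\|_1\le5L\,\mathbb E\,d(X,X')\le5\sqrt2\,LM\sqrt m.$$
Lemma 1 completes the proof. ∎

### A.3 Cloning after Smoothing

In this subsection $\|\cdot\|=\|\cdot\|_p$. For a bounded Borel function $g$ on $\mathbb R^n$, write $\bar g(x)=\mathbb E\,g(x+Z)$. The next lemma shows that, after smoothing, only the event $Z\in\mathcal B_u$ contributes to the energy.

**Lemma 3.** *Let $x=y+ru$ with $\|u\|=1$ and $0<r\le1$. If $\psi$ is bounded and Borel and $g=\psi^2$, then*
$$\bar g(x)-e^r\bar g(y)\le\frac{\mathbb E\big[\mathbf 1_{\mathcal B_u}(Z)\,(\psi(x+Z)-\psi(y+Z))^2\big]}{1-e^{-r/2}}.$$

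*Proof.* The function $t\mapsto U'(z+tu;u)$ is nondecreasing. Put
$$t^*(z)=\sup\{t\in\mathbb R:U'(z+tu;u)\le\tfrac12\}\in[-\infty,\infty],\qquad\chi(z)=\min\{1,\tfrac12(t^*(z)-1)_+\}.$$
Outside $\mathcal B_u$ we have $t^*\ge3$, so $0\le1-\chi\le\mathbf 1_{\mathcal B_u}$. Since $t^*(z+ru)=t^*(z)-r$, we have $\chi(z)\le\chi(z+ru)+r/2$. If $\chi(z)>0$, then $t^*(z)>1\ge r$, and so $U(z+ru)\le U(z)+r/2$. Hence, for every $z$,
$$\chi(z)e^{-U(z)}\le e^{r/2}\big(\chi(z+ru)+\tfrac r2\big)e^{-U(z+ru)}.$$
Multiply by $g(x+z)=g(y+z+ru)$ and integrate to obtain
$$\mathbb E[\chi(Z)g(x+Z)]\le e^{r/2}\,\mathbb E\big[(\chi(Z)+\tfrac r2)g(y+Z)\big].$$
Because $e^r\ge e^{r/2}(1+r/2)$, it follows that
$$\bar g(x)-e^r\bar g(y)\le\mathbb E\big[(1-\chi(Z))\big(g(x+Z)-e^{r/2}g(y+Z)\big)\big].$$
Now apply (2) with $r/2$ in place of $r$. ∎

*Proof of Theorem 3.* Let $h$ be admissible.

*Step 1: shorten the edges.* Divide a segment from $x$ to $y$, of length $r$, into $k=\lceil r\rceil$ equal parts with endpoints $x=x_0,\dots,x_k=y$. For every function $g$ on $\mathbb R^n$,
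$$g(x)-e^rg(y)=\sum_{i<k}e^{ir/k}\big(g(x_i)-e^{r/k}g(x_{i+1})\big),\qquad e^r-1=\sum_{i<k}e^{ir/k}(e^{r/k}-1).$$
We may therefore assume that (4) and (5) hold with sums over finitely many pairs $(x,y)$ in $\mathbb R^n$ of length at most 1. For each pair, write $x=y+ru$ with $\|u\|=1$.

*Step 2: discretize.* Take an integer $N$ with $\mathcal S\subset[-N,N]^n$. Let $[z]$ be obtained by rounding each coordinate of $z$ to the nearest point of $N^{-1}\mathbb Z\cap[-N,N]$, and let $\mathcal T$ be the resulting grid. Then
$$\|[z]-[z']\|\le\|z-z'\|+n/N,\qquad\|[z]-x\|\le\|z-x\|+n/N\quad(x\in\mathcal S).$$
Let $W\sim w$ be independent of $Z$, let $Y=[W+Z]$, and let $\nu$ be the law of $Y$. This law is strictly positive on $\mathcal T$, and $\rho:=\mathbb E\|W-Y\|\le\mathbb E\|Z\|+n/N$. Define
$$\tilde h_a(t)=\sum_{x\in\mathcal S}h_a(x)\Pr([x+Z]=t),$$
$$\kappa(t,t')=\sum_a\sum_{(x,y)}\frac{j_a(x,y)}{1-e^{-r/2}}\Pr\big(Z\in\mathcal B_u,\ [x+Z]=t,\ [y+Z]=t'\big).$$
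Then $|\tilde h_a|\le\nu$. For $\psi:\mathcal T\to\mathbb R$ and $g(z)=\psi([z])^2$, inequality (4) and Lemma 3 give
$$\langle\tilde h_a,\psi^2\rangle=\langle h_a,\bar g\rangle\le\mathcal E(\psi).$$
Using $1-e^{-r}\le2(1-e^{-r/2})$ together with (2) and (5), we also get
$$\sigma^2\le\eta\sum_a\sum_{(x,y)}j_a(x,y)\frac{(r+n/N)^2}{1-e^{-r/2}}\le2m\eta+o(1)\qquad(N\to\infty).$$

*Step 3: return to the state space.* Let $\Pi:\mathcal T\to\mathcal S$ be a nearest-point map. Since $\|Y-\Pi Y\|\le\|Y-W\|$,
$$\sum_a\langle h_a,F_a\rangle-\sum_a\langle\tilde h_a,F_a\circ\Pi\rangle\le\mathbb E\|F(W)-F(\Pi Y)\|_1\le4L\rho.$$
The points $X,X'$ of Lemma 2 each have the law of $Y$. Therefore
$$\sum_a\langle\tilde h_a,F_a\circ\Pi\rangle\le5L\,\mathbb E\|\Pi X-\Pi X'\|\le5L\big(2\rho+\sqrt2M\sigma\big).$$
Add the two inequalities, let $N\to\infty$, and apply Lemma 1. ∎

### A.4 Choice of the Noise

For $p=\infty$, Gaussian noise would lose a factor $\sqrt{\log n}$. Ghazi et al. (2021) and Dagan and Kur (2022) removed the corresponding factor for private queries. Our density uses a barrier, as in the latter work, together with a norm term.

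**Lemma 4.** *There is a universal $\lambda_0$ with the following property. For $2\le p\le\infty$ and $\lambda_0\le\lambda\le n/4$, there is a noise with $\eta\le2e^{-c\lambda}$ such that $\mathbb E\|Z\|_p\le\sqrt{pn\lambda}$ if $p<\infty$, and $\mathbb E\|Z\|_\infty\le C\sqrt{n\lambda}$ if $p=\infty$.*

*Proof.* Let $p<\infty$, and take $Z\sim\mathcal N(0,\varsigma^2I)$ with $\varsigma=\sqrt\lambda\,n^{1/2-1/p}$. Then $\mathbb E\|Z\|_p\le\varsigma\sqrt p\,n^{1/p}=\sqrt{pn\lambda}$. If $\|u\|_p=1$, then $\|u\|_2^2/\varsigma^2\le1/\lambda$. Thus $U'(Z+3u;u)$ is Gaussian with mean at most $3/\lambda$ and variance at most $1/\lambda$. For $\lambda\ge12$, this gives $\eta\le e^{-\lambda/32}$.

Now let $p=\infty$, and put $R=\sqrt{n\lambda}\ge2\lambda$. Define $\omega$ and an even convex function $v$ by
$$\omega(t)=\frac4{\max\{R-|t|,\lambda\}},\qquad v(0)=0,\qquad v'(t)=\operatorname{sign}(t)\Big(\omega(t)-\frac4R\Big).$$
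Take $U(z)=\sum_iv(z_i)+\frac18\|z\|_\infty+\text{const}$. For comparison, let $\xi$ have independent coordinates with density proportional to $e^{-v}$.

*One-dimensional estimates.* On $[0,R-\lambda]$ we have $e^{-v(t)}=(1-t/R)^4e^{4t/R}$, and beyond this interval $v'\ge2/\lambda$. Therefore
$$\int_0^{R/2}e^{-v}\ge\frac R6,\qquad\int_{R-\lambda}^\infty e^{-v}\le\frac{e^4\lambda^5}{2R^4},\qquad\int_0^{R-\lambda}\omega^2e^{-v}\le\frac{16e^4}{3R}.$$
Since $\omega\le4/\lambda$, these bounds imply
$$\mathbb E\,\omega(\xi_1)^2\le C/R^2,\qquad\Pr(|\xi_1|\le R)\ge(1+C\lambda/R)^{-1}\ge e^{-C\lambda/R}.\tag{6}$$

*Size of $Z$.* The law of $Z$ is that of $\xi$ reweighted by $e^{-\|\xi\|_\infty/8}$. By (6) and $n\lambda/R=R$,
$$\big(\mathbb E\,e^{\|Z\|_\infty/8}\big)^{-1}=\mathbb E\,e^{-\|\xi\|_\infty/8}\ge e^{-R/8}e^{-CR}.$$
Jensen's inequality gives $\mathbb E\|Z\|_\infty\le CR$.

*The bound on $\eta$.* Put $\Omega=\sum_i\omega(Z_i)^2$. We have
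$$e^{-\|z\|_\infty/8}=\frac18\int_0^\infty\mathbf 1\{\|z\|_\infty\le t\}\,e^{-t/8}\,dt,$$
so the law of $Z$ is a mixture of the laws of $\xi$ conditioned on centered cubes. Such conditioning keeps the coordinates independent and makes each $\omega(\xi_i)$ stochastically smaller. Using (6) and $e^x\le1+2x$ on $[0,1]$, we get
$$\mathbb E\,e^{\lambda^2\Omega/16}\le\big(\mathbb E\,e^{\lambda^2\omega(\xi_1)^2/16}\big)^n\le e^{Cn\lambda^2/R^2}=e^{C\lambda}.$$
Hence $\Pr(\Omega>C_0/\lambda)\le e^{-\lambda}$ for a universal constant $C_0$.

We have $|v'|\le\omega$, and $v''\le\omega^2/4$ almost everywhere. For $\lambda\ge6$ and $|s|\le3$, we also have $\omega(t+s)\le2\omega(t)$. So, for $\|u\|_\infty=1$,
$$U'(Z+3u;u)\le\tfrac18+\sum_iu_iv'(Z_i)+3\Omega.$$
Take $\lambda_0=\max\{12,24C_0\}$. If $\Omega\le C_0/\lambda$, then $Z\in\mathcal B_u$ forces $\sum_iu_iv'(Z_i)>1/4$. Given the magnitudes $|Z_i|$, the signs of the $Z_i$ are independent and uniform. Hoeffding's inequality bounds the conditional probability by $e^{-1/(32\Omega)}$. Thus $\eta\le e^{-\lambda}+e^{-\lambda/(32C_0)}$. ∎

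*Proof of the upper bounds in Theorem 1.* We first record the two linear bounds, which hold for every $p\ge1$:
$$\mathrm{Err}_p\le\min\{m,28n\}\,L.\tag{7}$$
For the first, $F_a(x)+L\le F_a(y)+L(1+d(x,y))$ shows that $F_a+L\in\mathcal C$, so $D\le mL$. For the second, apply Theorem 3 with $U(z)=\frac12\|z\|_p+\text{const}$, for which $\eta=0$ and $\mathbb E\|Z\|_p=2n$.

If $p<\infty$, put $m'=m$ and $b=\sqrt p$. If $p=\infty$, put $m'=m\log(en)$ and $b=1$. In both cases $M\sqrt m\le Cb\sqrt{m'}$. In view of (7), it suffices to prove
$$\mathrm{Err}_p\le CbL\sqrt{n\log(1+m'/n)}.$$
If $m'\le n$, this follows from Theorem 2. Otherwise, take $\lambda=C\log(1+m'/n)$, with $C$ so large that $\lambda\ge\lambda_0$ and $m'e^{-c\lambda}\le n$. If $\lambda\le n/4$, apply Theorem 3 with the noise of Lemma 4. If $\lambda>n/4$, use (7) and $n\le2\sqrt{n\lambda}$. ∎

### A.5 Lower Bounds

We return to general $K$. If $\mathrm{Lip}(f)\le K$, then
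$$\pi_f(a|s)\le e^{2K\|s-s'\|_p}\,\pi_f(a|s').\tag{8}$$

Consider first two states at distance $1/K$. Let the expert give action 1 probability $0$ at one state and $\delta=\min\{1,L/K\}$ at the other, with the remaining mass on action 2. By (8), the two errors $\Delta_0,\Delta_1$ satisfy $\delta-\Delta_1\le e^2\Delta_0$, so their mean is at least $\delta/(2e^2)$. This proves the lower bounds when the relevant value of $\Psi$ is bounded. We may therefore assume $m\ge3$ and $n\ge400$.

The next expert is a sparse version of the hard instance of Raskhodnikova et al. (2021), placed in $\ell_p^n$ by a linear map.

**Lemma 5.** *Let $q\le m-1$ and $1\le k\le q/2$, and let $\mathcal X$ be the set of vectors in $\{0,1\}^q$ with exactly $k$ ones. Suppose that $A\in\mathbb R^{n\times q}$ has columns of $\ell_p$ norm at most 1, and that*
$$\|A(x-y)\|_p\ge\beta\|x-y\|_1\qquad(x,y\in\mathcal X)$$
*for some $\beta>0$. Then there is an $L$-Lipschitz expert on a finite state space for which every $f$ with $\mathrm{Lip}(f)\le K$ has mean TV error at least*
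$$\frac13\min\Big\{1,\ \beta k\log(q/k)\,\frac L{2K}\Big\}.$$

*Proof.* Put $\tau=\log(q/k)/(4K)$ and $\delta=\min\{1,2k\beta\tau L\}$. The states are $s_x=\tau Ax$ for $x\in\mathcal X$. At $s_x$, the expert plays each action $a\le q$ with probability $\delta x_a/k$, and plays action $m$ otherwise. It is $L$-Lipschitz because
$$\mathrm D_{TV}(\pi_E(s_x),\pi_E(s_y))=\frac\delta{2k}\|x-y\|_1\le L\|s_x-s_y\|_p.$$

Choose $x\in\mathcal X$ uniformly. Choose $a$ uniformly in its support and $b\le q$ uniformly outside its support, and obtain $y$ by swapping these two coordinates. Then $y$ is uniform, and $a$ is uniform outside the support of $y$. If $\Delta$ denotes the mean error, then
$$k\,\mathbb E\,\pi_f(a|s_x)\ge\delta-\Delta,\qquad(q-k)\,\mathbb E\,\pi_f(a|s_y)\le\Delta.$$
Since $\|s_x-s_y\|_p\le2\tau$, inequality (8) gives $\pi_f(a|s_x)\le(q/k)\,\pi_f(a|s_y)$. Hence $\delta-\Delta\le\frac q{q-k}\Delta\le2\Delta$. ∎

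*Proof of the lower bounds in Theorem 1.* Let $\Xi$ be an $n\times q$ matrix of independent uniform signs. By the Paley–Zygmund inequality, a sum $\zeta$ of $j$ such signs satisfies
$$\Pr\big(|\zeta|\ge\sqrt{j/2}\big)\ge\tfrac1{12}.\tag{9}$$

*The factor $\Psi(n,m)$ for $2\le p\le\infty$.* We use the usual restricted isometry argument (Baraniuk et al. 2008). Let $q=\min\{m-1,\lfloor e^{n/400}\rfloor\}\ge2$, and let $k$ be the largest integer at most $q/2$ with
$$k\log(eq/k)<n/192.\tag{10}$$
The value $k=1$ qualifies. Fix distinct $x,y\in\mathcal X$, and put $z=x-y$ and $j=\|z\|_1=\|z\|_2^2\le2k$. By (9) and the Chernoff bound, except with probability $e^{-n/96}$, at least $n/24$ coordinates of $\Xi z$ have square at least $j/2$. There are at most $(eq/k)^{2k}$ pairs $x,y$. By (10), some $\Xi$ therefore satisfies, for all pairs,
$$n^{-1/p}\|\Xi z\|_p\ge n^{-1/2}\|\Xi z\|_2\ge\frac{\|z\|_2}{\sqrt{48}}\ge\frac{\|z\|_1}{\sqrt{96k}}.\tag{11}$$
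Lemma 5 applies with $A=n^{-1/p}\Xi$ and $\beta=(96k)^{-1/2}$. We claim that
$$\sqrt k\log(q/k)\ge c\sqrt{n\log(1+q/n)}.$$
If $k\ge q/8$, the left side is at least $c\sqrt q$, which suffices. Otherwise $k+1\le q/2$ violates (10), so $k\log(q/k)\ge cn$. The claim then follows from $k\le n$ and $q/k\ge2$.

Finally, $\sqrt{n\log(1+q/n)}\ge c\Psi(n,m)$. Indeed, either $q=m-1\ge m/2$, or $q=\lfloor e^{n/400}\rfloor$ and $\log(1+q/n)\ge cn$.

*The factor $\Psi(m,n)$ for $p=\infty$ and $n\ge m$.* Let $q=m-1$ and $k=\lfloor q/2\rfloor$. If $n<48q$, then $\Psi(m,n)\le\sqrt n\le C\Psi(n,m)$, and the previous case applies. Otherwise put
$$t=\min\big\{q,\ \lfloor\log_{24}(n/(2q))\rfloor\big\}\ge1,\qquad\beta=\tfrac12\sqrt{t/q}.$$
Fix a nonzero $z\in\{0,\pm1\}^q$, and split its support into at most $t$ blocks of size at most $2q/t$. By (9) and symmetry, a block of size $j$ contributes at least $\sqrt{j/2}\ge\beta j$ to a given coordinate of $\Xi z$ with probability at least $1/24$. So each coordinate is at least $\beta\|z\|_1$ with probability at least $24^{-t}$, and
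$$\Pr\big(\|\Xi z\|_\infty<\beta\|z\|_1\big)\le e^{-n24^{-t}}\le e^{-2q}<3^{-q}.$$
Some $\Xi$ therefore works for every $z$. Lemma 5 with $A=\Xi$ completes the proof, since $\beta k\log(q/k)\ge c\sqrt{qt}\ge c\Psi(m,n)$. ∎

*Proof of the remaining statements in Remark 2.* Consider the expert built from (11). The Euclidean norm $n^{1/p-1/2}\|s\|_2$ is at most $\|s\|_p$, and the map $s_x\mapsto x$ is $(\sqrt{48}/\tau)$-Lipschitz from this norm to $\ell_2^q$. Extend it to $\mathbb R^n$ by Kirszbraun's theorem. Then apply the Euclidean projection onto the convex hull of $\mathcal X$, followed by $y\mapsto(2y-1)_+$ in each coordinate.

The resulting map still sends $s_x$ to $x$. Its values are nonnegative, have sum at most $k$, and have fewer than $2k$ nonzero entries. It is therefore $(4\sqrt{48k}/\tau)$-Lipschitz into $\ell_1^q$. Multiplying by $\delta/k$ and giving the remaining mass to action $m$ yields a $6L$-Lipschitz extension of the expert to $\mathbb R^n$. Starting from $L/6$ proves the statement about cubes.

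For $p=1$, the upper bound is (7). For the lower bound, apply Lemma 5 with $q=\min\{n,m-1\}$, $k=\lfloor q/2\rfloor$, the coordinate embedding $A$, and $\beta=1$. If $q=1$, use the two-state example. ∎
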